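\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Hidden Markov Mixture Autoregressive Models:\\ Stationarity without Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the hidden Markov mixture autoregressive equation of any order has a strictly stationary solution, causal or not. Suppose that the noise is i.i.d., nonconstant and independent of the regimes, and that the top Lyapunov exponent is not $-\infty$. Then such a solution exists if and only if no Lyapunov exponent is zero and the noise has a finite logarithmic moment. We also settle the question for the general equation $X_t=A_tX_{t-1}+B_t$ in $\R^d$, when the coefficients have finite logarithmic moments and are i.i.d.\ or modulated by a finite irreducible Markov chain. The matrices may be singular or reducible, and $B_t$ may depend on $A_t$. Here a zero exponent does not exclude stationarity: a stationary solution exists if and only if a linear system built from the stable and unstable subspaces is solvable. For i.i.d.\ coefficients whose matrices also have inverses with a finite logarithmic moment, we classify all jointly stationary solutions.
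\end{abstract}

\section{Introduction}

For linear time series models the question of stationarity has a complete answer. An autoregressive equation of order $p\ge1$ with nonconstant i.i.d.\ noise has a strictly stationary solution exactly when it has no characteristic root on the unit circle and the noise has a finite logarithmic moment. This is due to Brockwell and Lindner \cite{BL}, and the vector case to Brockwell, Lindner and Vollenbr\"oker \cite{BLV}. Explosive roots do not prevent stationarity. They make the solution depend on future noise, and such noncausal solutions are used to model bubbles \cite{GZ}.

In the mixture autoregressive (MAR) model of Wong and Li \cite{WL}, the coefficients are drawn independently at each step from $K$ regimes. In the hidden Markov mixture autoregressive (HM-MAR) model of Alizadeh and Rezakhah \cite{AR} the regimes follow a Markov chain, as in Hamilton \cite{Ham}. Alizadeh and Rezakhah studied the first two moments at order one, allowing explosive regimes. They named higher orders, stationarity, ergodicity and non-Gaussian noise as the remaining problems.

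All these models are instances of the equation $X_t=A_tX_{t-1}+B_t$. Under logarithmic moment conditions, a negative top Lyapunov exponent gives a causal stationary solution \cite{Brandt,FZ}. Bougerol and Picard \cite{BP} proved the converse for i.i.d.\ coefficients with no proper invariant affine subspace, but only for nonanticipative solutions. In the causal setting, see also \cite{AB} for scalar Markov coefficients and \cite{Tai} for second moments. Much less is known without causality. Arnold and Crauel \cite{AC} showed that the absence of zero exponents is sufficient. Brandes and Lindner \cite{BrL} solved the scalar i.i.d.\ case, with no moment assumptions. We know of no necessary and sufficient condition for general random matrices in dimension above one.

In this paper we obtain such conditions.
\begin{itemize}
\item For the HM-MAR$(K,p)$ equation with nonconstant noise and top exponent above $-\infty$, the theorem of Brockwell and Lindner holds with zero Lyapunov exponents in place of unit roots (Theorem \ref{T1}).
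\item For arbitrary i.i.d.\ or Markov modulated coefficients with finite logarithmic moments, stationarity is equivalent to the solvability of a linear system (Theorem \ref{T2}). This removes both nonanticipativity and the condition on invariant subspaces from \cite{BP}. The exponents alone cannot decide the question, even under the latter condition (Section \ref{SecEx}).
\item For invertible matrices, in the same setting, a stationary solution in the presence of a zero exponent forces a proper invariant algebraic set (Theorem \ref{T4}). If the inverses have a logarithmic moment, the moment condition on $B_t$ is necessary (Theorem \ref{T3}). If in addition the coefficients are i.i.d., the jointly stationary solutions correspond to the invariant probability measures of one algebraic group (Theorem \ref{T5}).
\end{itemize}

The proofs compare a solution with the solution obtained after replacing the past or the future of the coefficients. The comparison, Lemma \ref{L2}, is a form of the invariance principle of Ledrappier \cite{Led} and Avila and Viana \cite{AV}. We give an elementary proof that allows singular matrices. It rests on Lemma \ref{L1}, which strengthens the fact, used in \cite{BP}, that matrix products tending to zero almost surely do so exponentially. Lemma \ref{L4} is an affine analogue of Schmidt's theorem that tight additive cocycles are coboundaries \cite{Sch}. The closest work to Theorem \ref{T4} is that of Benoist and Bru\`ere \cite{BB}, who decided when a random walk that is Zariski dense in the affine group has a stationary measure on affine subspaces. The reduction to one group orbit in Theorem \ref{T5} follows Zimmer \cite{Zim}.

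Section \ref{SecModel} describes the model and recalls the multiplicative ergodic theorem. Section \ref{SecProp} contains the results and their proofs. Section \ref{SecEx} gives two examples, and Section \ref{SecSum} discusses what remains open.

\section{Hidden Markov Mixture Autoregressive Model}\label{SecModel}

Let $Z=\{Z_t\}_{t\in\Z}$ be a stationary irreducible Markov chain on $\{1,\dots,K\}$, and let $\{\eps_t\}$ be real i.i.d.\ variables independent of $Z$. The HM-MAR$(K,p)$ equation is
\begin{equation}\label{hm}
Y_t=a_{0,Z_t}+a_{1,Z_t}Y_{t-1}+\dots+a_{p,Z_t}Y_{t-p}+\sigma_{Z_t}\eps_t ,
\end{equation}
where the $a_{i,h}$ are real and $\sigma_h>0$. Running it forward with standard normal noise gives the conditional distributions of \cite{AR}. Independent $Z_t$ give the MAR model.

Put $X_t=(Y_t,\dots,Y_{t-p+1})'$ and $B_t=(a_{0,Z_t}+\sigma_{Z_t}\eps_t)e_1$, and let $A_t$ be the companion matrix with first row $(a_{1,Z_t},\dots,a_{p,Z_t})$. Then (\ref{hm}) is a special case of
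\begin{equation}\label{sre}
X_t=g_t(X_{t-1}),\qquad g_t(x)=A_tx+B_t,\qquad x\in\R^d .
\end{equation}
We call $\omega=\{(Z_t,g_t)\}_{t\in\Z}$ the \emph{input} and write $\theta$ for the shift. Throughout, the input is stationary and ergodic, and
\[
E\log^+\|A_0\|<\infty .
\]
The input is \emph{Markov modulated} if $Z$ is a chain as above and, given $Z$, the maps $g_t$ are independent with laws $\mu_{Z_t}$. The laws $\mu_1,\dots,\mu_K$ are otherwise arbitrary, so $K=1$ is the general i.i.d.\ case.

\begin{Def}
A \emph{solution} is a process that satisfies (\ref{sre}) almost surely, possibly on an enlarged probability space. Its dependence on the input is unrestricted. A solution on $\Z$ is \emph{stationary} if $\{X_t\}$ is strictly stationary, and \emph{jointly stationary} if $\{(Z_t,g_t,X_t)\}$ is. It is \emph{functional} if $X_t=F(\theta^t\omega)$ for a measurable $F$.
\end{Def}

A functional solution is jointly stationary and ergodic.

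For $j\le t$ let $\Pi_{t,j}=A_t\cdots A_{j+1}$, with $\Pi_{t,t}=I$. The Lyapunov exponents $\gamma_1\ge\dots\ge\gamma_d\ge-\infty$ are the exponential growth rates of the singular values of $\Pi_{n,0}$. We use Oseledets' theorem for possibly singular matrices \cite{FLQ}, with the bounds of \cite{DF}. It provides a splitting
\[
\R^d=E^u_t\oplus E^c_t\oplus E^s_t
\]
with projections $Q^u_t,Q^c_t,Q^s_t$, finite random variables $C_t$, and a constant $\delta>0$. The splitting and $C_t$ are measurable functions of the shifted sequence $\{A_{t+j}\}_{j\in\Z}$, and almost surely the following hold.
\begin{itemize}
\item[(O1)] The three dimensions are the numbers of positive, zero and negative exponents. The matrix $A_t$ maps $E^u_{t-1}$ and $E^c_{t-1}$ bijectively onto $E^u_t$ and $E^c_t$, and maps $E^s_{t-1}$ into $E^s_t$. For $t<j$ we write $\Pi_{t,j}$ for the inverse of $\Pi_{j,t}:E^u_t\oplus E^c_t\to E^u_j\oplus E^c_j$.
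\item[(O2)] For every $v$, the limit of $n^{-1}\log|\Pi_{t+n,t}v|$ exists in $[-\infty,\infty)$. It is negative exactly when $v\in E^s_t$.
\item[(O3)] $\limsup_n n^{-1}\log\|\Pi_{t,t-n}Q^c_{t-n}\|\le0$.
\item[(O4)] The norms $\|\Pi_{t,j}Q^s_j\|$ for $j\le t$, and $\|\Pi_{t,j}Q^u_j\|$ for $j\ge t$, are at most $\min(C_t,C_j)e^{-\delta|t-j|}$.
\end{itemize}

By (O1), a solution on $a\le t\le b$ satisfies
\begin{equation}\label{vc}
\begin{aligned}
Q^s_tX_t&=\Pi_{t,a}Q^s_aX_a+\sum_{a<j\le t}\Pi_{t,j}Q^s_jB_j,\\
Q^u_tX_t&=\Pi_{t,b}Q^u_bX_b-\sum_{t<j\le b}\Pi_{t,j}Q^u_jB_j .
\end{aligned}
\end{equation}
For a stationary solution, (O4) shows that the boundary terms tend to zero in probability as $a\to-\infty$ and $b\to\infty$. Hence
\begin{equation}\label{series}
Q^s_tX_t=\sum_{j\le t}\Pi_{t,j}Q^s_jB_j,\qquad
Q^u_tX_t=-\sum_{j>t}\Pi_{t,j}Q^u_jB_j,
\end{equation}
with convergence in probability. If $E\log^+|B_0|<\infty$, then
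\[
M_t=\sum_{j\in\Z}e^{-\delta|t-j|}|B_j|
\]
is finite by the Borel--Cantelli lemma, and both series converge absolutely. Their sum solves (\ref{sre}) with $B_t$ replaced by $B_t-Q^c_tB_t$. The difficulty therefore lies in the component along $E^c_t$.

\section{Probabilistic Properties of the Model}\label{SecProp}

We first establish four lemmas, valid for every stationary ergodic input. We then treat the HM-MAR equation, the general equation, and the case of invertible matrices.

\subsection{Dependence on the past and the future}

A sequence $v_n$ tends to zero \emph{in density} if $\#\{1\le n\le N:|v_n|>\eta\}=o(N)$ for every $\eta>0$.

\begin{Lem}\label{L1}
Outside a single null set, the following hold.
\begin{enumerate}
\item[i.] $v\in E^s_0$ if and only if $\Pi_{n,0}v\to0$ in density.
\item[ii.] $v_0\in E^u_0$ if and only if there are $v_{-1},v_{-2},\dots$ with $v_t=A_tv_{t-1}$ for $t\le0$ and $v_{-n}\to0$ in density.
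\end{enumerate}
In particular, $E^s_t$ is a function of $\{A_j\}_{j>t}$ and $E^u_t$ is a function of $\{A_j\}_{j\le t}$.
\end{Lem}

\begin{proof}
The ``only if'' parts follow from (O4).

Let $W_t$ be the subspace of vectors $v$ for which $\Pi_{t+n,t}v\to0$ in density. Its graph is Borel, so it is measurable for the completed $\sigma$-field. For $j<t$ let $N_{j,t}$ be the norm of $\Pi_{t,j}$ on $W_j$. Since $A_tW_{t-1}\subset W_t$, these norms are submultiplicative. Using a basis of $W_t$, we see that $N_{t,t+n}\to0$ in density.

Fix $m\ge1$. Call $t$ \emph{good} if, for every $n\ge m$, at least half of $N_{t,t+1},\dots,N_{t,t+n}$ are at most $1/2$. Otherwise call it \emph{bad}. The probability $\beta_m$ that $0$ is bad tends to zero as $m\to\infty$. Take $m$ with $\beta_m<1/8$. By the ergodic theorem, bad times have density $\beta_m$.

Suppose that $t_0=0$ is good. Let $t_{k+1}$ be the first good $t>t_k$ with $N_{t_k,t}\le1/2$, which exists because $\beta_m<1/2$. Consider a gap of length $\ell=t_{k+1}-t_k>m$. At least $(\ell-1)/2\ge\ell/4$ of its interior times $t$ have $N_{t_k,t}\le1/2$, and all of these are bad. Thus, for large $k$,
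\[
t_k\le mk+4\,\#\{\text{bad times in }[1,t_k]\}\le mk+t_k/2 .
\]
It follows that $N_{0,t_k}\le2^{-k}\le2^{-t_k/(2m)}$. Letting $m\to\infty$, we obtain
\[
\liminf_n n^{-1}\log N_{0,n}<0\quad\text{almost surely}.
\]
By (O2), $W_0\subset E^s_0$. This proves i.

Now let $\{v_t\}$ be as in ii. We have $Q^s_tv_t=\Pi_{t,t-n}Q^s_{t-n}v_{t-n}$, and $v_{t-n}\to0$ along a subsequence. So $Q^s_tv_t=0$ for all $t\le0$ by (O4), and $v_{-n}=\Pi_{-n,0}v_0$. The argument with good times used only stationarity, ergodicity and submultiplicativity. Applied in reversed time to the inverse maps on $E^u_t\oplus E^c_t$, it gives $\liminf_n n^{-1}\log|v_{-n}|<0$. Since $Q^c_0v_0=\Pi_{0,-n}Q^c_{-n}v_{-n}$, property (O3) yields $Q^c_0v_0=0$.
\end{proof}

\begin{Lem}\label{L2}
Let $F$ define a functional solution. Let $\omega$ and $\omega'$ be defined on one probability space, each with the law of the input, and put $X_t=F(\theta^t\omega)$ and $X'_t=F(\theta^t\omega')$.
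\begin{enumerate}
\item[i.] If $\omega$ and $\omega'$ agree at all times $j>t$, then $X_t-X'_t\in E^s_t$ almost surely.
\item[ii.] If they agree at all times $j\le t$, then $X_t-X'_t\in E^u_t$ almost surely.
\end{enumerate}
\end{Lem}

\begin{proof}
Take $t=0$. Given $\eta>0$, choose a function $F_\eta$ of finitely many coordinates with $P(|F-F_\eta|>\eta)<\eta$. In case i, $F_\eta(\theta^n\omega)=F_\eta(\theta^n\omega')$ for all large $n$. Apply the ergodic theorem to $\omega$ and to $\omega'$ separately. It shows that $\{n\ge1:|X_n-X'_n|>2\eta\}$ has upper density at most $2\eta$. Hence
\[
\Pi_{n,0}(X_0-X'_0)=X_n-X'_n\to0\quad\text{in density},
\]
and Lemma \ref{L1} applies. In case ii the same argument gives $X_{-n}-X'_{-n}\to0$ in density. These differences satisfy $v_j=A_jv_{j-1}$ for $j\le0$, so Lemma \ref{L1} applies again.
\end{proof}

To produce functional solutions we need a centre of a probability measure $\nu$ on $\R^d$ that commutes with affine maps and requires no moments. Let $L(\nu)$ be the affine hull of the support of $\nu$. Tukey's depth (see \cite{RR}) is
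\[
\operatorname{depth}_\nu(x)=\inf_{|u|=1}\nu\{y:u'(y-x)\ge0\}.
\]
It is jointly upper semicontinuous in $(\nu,x)$ and quasi-concave in $x$. It vanishes outside $L(\nu)$ and tends to zero at infinity. It is positive on the relative interior of the convex hull of the support, by compactness of the unit sphere parallel to $L(\nu)$. So there is a least integer $m\ge1$ for which the compact convex set $\{\operatorname{depth}_\nu\ge1/m\}$ has affine hull $L(\nu)$. Call this set $D(\nu)$. It depends measurably on $\nu$. Depth can be computed inside $L(\nu)$, and therefore
\begin{equation}\label{equiv}
D(g_*\nu)=g(D(\nu))\quad\text{for every affine map $g$ that is injective on $L(\nu)$}.
\end{equation}
The \emph{centroid} of a compact convex set is taken with respect to Lebesgue measure on its affine hull.

\begin{Lem}\label{L3}
For a jointly stationary solution, let $\nu_\omega$ be the conditional law of $X_0$ given $\omega$. Almost surely $(g_1)_*\nu_\omega=\nu_{\theta\omega}$, the map $g_1$ is injective on $L(\nu_\omega)$, and $g_1(D(\nu_\omega))=D(\nu_{\theta\omega})$. The centroid of $D(\nu_\omega)$ defines a functional solution.
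\end{Lem}

\begin{proof}
Both $(g_1)_*\nu_\omega$ and $\nu_{\theta\omega}$ are the conditional law of $X_1$. Thus $L(\nu_{\theta\omega})=g_1(L(\nu_\omega))$, and $\dim L(\nu_{\theta\omega})\le\dim L(\nu_\omega)$. The two dimensions have the same law, so they are equal almost surely. This gives injectivity, and the rest follows from (\ref{equiv}).
\end{proof}

\begin{Lem}\label{L4}
Suppose that for each $n$ there is a solution $X^n_0,\dots,X^n_n$ on $0\le t\le n$, and that for some $R<\infty$
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^nP(|X^n_t|\le R)>0 .
\]
Then a functional solution exists. In particular, one exists whenever a stationary solution does.
\end{Lem}

\begin{proof}
Compactify $\R^d$ by a point $\infty$, and set $X^n_t=\infty$ for $t\notin[0,n]$. Shift $(\omega,X^n)$ by an independent uniform element of $\{1,\dots,n\}$. The resulting laws are tight in the product topology. A suitable subsequence converges to the law of a stationary pair $(\omega,X)$ in which $\omega$ has the law of the input and $P(|X_0|\le R)>0$.

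The condition ``$X_{t-1}=\infty$ or $X_t=g_t(X_{t-1})$'' is closed, and it fails with probability at most $1/n$ before the limit. So it holds almost surely in the limit. In particular $\{X_{t-1}\ne\infty\}\subset\{X_t\ne\infty\}$. These events have the same positive probability, so they coincide almost surely with one invariant event. Conditioning on this event preserves stationarity. It also preserves the law of $\omega$, because that law is ergodic. We obtain a jointly stationary solution, and Lemma \ref{L3} completes the proof.
\end{proof}

Consequently, if there is no stationary solution, then every solution on $t\ge0$ satisfies
\begin{equation}\label{escape}
\frac1n\sum_{t=1}^nP(|X_t|\le R)\to0\qquad\text{for all }R<\infty .
\end{equation}
This holds even if $X_0$ is chosen with knowledge of the whole input.

\subsection{Stability}

\begin{Theo}\label{T1}
Consider the HM-MAR$(K,p)$ equation (\ref{hm}), with $\eps_0$ not almost surely constant.
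\begin{enumerate}
\item[i.] If $\gamma_1>-\infty$, a stationary solution exists if and only if
\[
\gamma_i\ne0\quad(i=1,\dots,p)\qquad\text{and}\qquad E\log^+|\eps_0|<\infty .
\]
\item[ii.] If $\gamma_1=-\infty$, a stationary solution exists if and only if $\sum_{j\le0}\Pi_{0,j}B_j$ converges in probability. This is the case when $E\log^+|\eps_0|<\infty$.
\item[iii.] When a stationary solution exists, it is unique and ergodic, and $X_t$ is the sum of the two series in (\ref{series}). It is causal, in the sense that each $\eps_t$ is independent of $(Z,\{Y_j\}_{j<t})$, if and only if $\gamma_1<0$.
\end{enumerate}
The same holds when $Z$ is any stationary ergodic sequence in $\{1,\dots,K\}$ independent of the noise.
\end{Theo}

\begin{proof}
The input is ergodic, being a function of an ergodic sequence and an independent i.i.d.\ sequence. By the companion form, the matrix with columns $\Pi_{t,t-i}e_1$, $0\le i<p$, is triangular with unit diagonal. It takes finitely many values. So there is $c>0$ such that, for every $p\times p$ matrix $T$,
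\begin{equation}\label{control}
\max_{0\le i<p}|T\,\Pi_{t,t-i}e_1|\ge c\|T\| .
\end{equation}

\emph{No exponent is zero.} Suppose that a stationary solution exists, and take a functional one by Lemma \ref{L4}. Obtain $\omega'$ from $\omega$ by replacing $\eps_0$ with an independent copy $\eps'_0$. Lemma \ref{L2}, used at times $0$ and $-1$, gives
\begin{equation}\label{resample}
\sigma_{Z_0}(\eps_0-\eps'_0)e_1=(X_0-X'_0)-A_0(X_{-1}-X'_{-1})\in E^s_0\oplus E^u_0 .
\end{equation}
The event $\{\eps_0\neq\eps'_0\}$ has positive probability and is independent of $Z$, which determines the splitting. Hence $Q^c_te_1=0$ almost surely for all $t$. Then $Q^c_0\Pi_{0,-i}e_1=\Pi_{0,-i}Q^c_{-i}e_1=0$, and (\ref{control}) gives $Q^c_0=0$.

\emph{Uniqueness and existence.} Since $Q^c_t=0$, every stationary solution is the sum of the series (\ref{series}). So it is unique and functional, and hence ergodic. Conversely, if no exponent is zero and both series converge in probability, their sum is a functional solution. They do converge when $E\log^+|\eps_0|<\infty$. This proves ii and the sufficiency in i.

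\emph{The logarithmic moment.} Let $\gamma_1>-\infty$ and suppose that a stationary solution exists. The coefficient of $\eps_j$ in $X_0$ is
\[
\psi_j=\sigma_{Z_j}\Pi_{0,j}Q^s_je_1\quad(j\le0),\qquad
\psi_j=-\sigma_{Z_j}\Pi_{0,j}Q^u_je_1\quad(j>0).
\]
If $\gamma_1>0$, apply (\ref{control}) with $t=n\ge p$ and $T=\Pi_{0,n}Q^u_n$. Since $T\Pi_{n,0}=Q^u_0\ne0$, we obtain, for a constant $c'>0$,
\begin{equation}\label{lower}
\max_{n-p<j\le n}|\psi_j|\ge c'/\|\Pi_{n,0}\| .
\end{equation}
If $\gamma_1<0$, take $t=-n$ and $T=\Pi_{0,-n}$. By the subadditive ergodic theorem,
\[
\max_{n\le j<n+p}|\psi_{-j}|\ge c'\|\Pi_{0,-n}\|=e^{\gamma_1n+o(n)} .
\]
In both cases there is a constant $b>0$ such that, on one side of the origin, every sufficiently remote block of $p$ consecutive indices contains a $j$ with $|\psi_j|\ge e^{-b|j|}$.

Let $\{\eps'_j\}$ be an independent copy of the whole noise. By (\ref{series}), the series $\sum_j\psi_j(\eps_j-\eps'_j)$ converges in probability on each side of the origin. Given $Z$, its terms are independent and symmetric. By L\'evy's inequality it converges almost surely, so its terms tend to zero. The second Borel--Cantelli lemma, applied given $Z$, now shows that
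\[
\sum_{k\ge1}P(|\eps_0-\eps'_0|>e^{bpk})<\infty .
\]
Thus $E\log^+|\eps_0-\eps'_0|<\infty$, and Fubini's theorem gives $E\log^+|\eps_0|<\infty$.

\emph{Causality.} If $\gamma_1<0$, then $X_t=\sum_{j\le t}\Pi_{t,j}B_j$, which is causal. If $\gamma_1>0$, then by (\ref{lower}) there is $j\in\{1,\dots,p\}$ with $P(\psi_j\ne0)>0$. Given $Z$ and $\eps_j=y$, the law of $X_0$ is the translate by $\psi_jy$ of a law that does not depend on $y$. No probability law is invariant under a nonzero translation. So $\eps_j$ is not independent of $(Z,X_0)$.
\end{proof}

The condition $\gamma_1>-\infty$ holds, for example, when all $a_{p,h}$ are nonzero.

\begin{Rem}
Vector and moving average models are handled in the same way. Let $A_t=A(Z_t)$ and $B_t=\Sigma(Z_t)\eps_t$. Suppose that the $\eps_t$ are i.i.d.\ vectors, independent of $Z$, with a finite logarithmic moment and a law not carried by an affine hyperplane. Then a stationary solution exists if and only if $Q^c_0\Sigma(Z_0)=0$ almost surely. Necessity follows as in (\ref{resample}), and sufficiency from the series (\ref{series}). This is the random counterpart of the condition in \cite{BL} that singularities on the unit circle be removable.
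\end{Rem}

\subsection{General coefficients}

When $B_t$ depends on $A_t$, it may be impossible to change the noise without changing the matrices. We insert a block of new coefficients instead.

\begin{Def}\label{Dbal}
Let the input be Markov modulated. Let $\Gamma$ consist of the identity and all compositions $h=h_n\circ\dots\circ h_1$ with $h_i\in\operatorname{supp}\mu_{z_i}$, where $1=z_0,z_1,\dots,z_n=1$ is a path of positive probability. Write $A_h$ for the linear part of $h$. On the event $\{Z_0=1\}$ put $U=E^u_0$ and $S=E^s_0$, and let $r=\dim U+\dim S$ be the number of nonzero exponents. A point $x\in\R^d$ is \emph{balanced} if
\begin{equation}\label{bal}
\dim\big(A_hU+S+\R\,(h(x)-x)\big)\le r\qquad\text{for all }h\in\Gamma .
\end{equation}
\end{Def}

If $\dim(A_hU+S)<r$, the map $h$ imposes no restriction. Otherwise (\ref{bal}) says that
\[
h(x)-x\in A_hU+S ,
\]
or equivalently that $h(x+U)$ meets $x+S$. So (\ref{bal}) is a linear system for $x$. When no exponent is zero, every point is balanced. When all are zero, the balanced points are the common fixed points of $\Gamma$. Note also that (\ref{bal}) is the vanishing of minors, and so is a polynomial condition on $h$.

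\begin{Theo}\label{T2}
Let the input be Markov modulated, with $E\log^+\|A_0\|<\infty$ and $E\log^+|B_0|<\infty$. The following are equivalent.
\begin{enumerate}
\item[i.] Equation (\ref{sre}) has a stationary solution.
\item[ii.] It has a functional solution.
\item[iii.] Given $Z_0=1$, a balanced point exists almost surely.
\item[iv.] Given $Z_0=1$, a balanced point exists with positive probability.
\end{enumerate}
If they fail, every solution on $t\ge0$ satisfies (\ref{escape}).
\end{Theo}

\begin{proof}
Lemma \ref{L4} gives the equivalence of i and ii, and the last statement. Clearly iii implies iv.

\emph{Step 1: reduction to $K=1$.} Given $Z_0=1$, the compositions of the $g_t$ between successive visits to state $1$ form an i.i.d.\ sequence. Represent an affine map by the matrix
\[
\hat g=\begin{pmatrix}A&B\\0&1\end{pmatrix}.
\]
Submultiplicativity of $\|\hat g\|$ and Kac's formula show that the new sequence has finite logarithmic moments. Its exponents are the $\gamma_i$ multiplied by the mean return time. Its unstable and stable spaces at time $0$ contain $U$ and $S$, by (O4) and Lemma \ref{L1}, and so equal them by dimension. Its semigroup has the same closure as $\Gamma$. Hence it has the same balanced points.

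A functional solution of (\ref{sre}), observed at the visits to $1$, is a stationary solution of the new equation. Conversely, a functional solution of the new equation defines $X_t$ at these visits. Filling the gaps by (\ref{sre}) gives a functional solution of (\ref{sre}). We may therefore assume that the $g_t$ are i.i.d.\ with law $\mu$.

\emph{Step 2: ii implies iii.} We show that $x=F(\omega)$ is almost surely balanced, for every functional solution. Let $h_1,\dots,h_n$ be i.i.d.\ with law $\mu$ and independent of $\omega$, and put $h=h_n\circ\dots\circ h_1$. Insert them after time $0$:
\[
\omega'=(\dots,g_{-1},g_0,h_1,\dots,h_n,g_1,g_2,\dots).
\]
Both $\omega'$ and $\theta^n\omega'$ have the law of $\omega$. The first has the same past as $\omega$, and the second has the same future. Lemma \ref{L2} gives $X'_0-x\in U$ and $X'_n-x\in S$. Since $X'_n=h(X'_0)$,
\[
h(x)-x=(X'_n-x)-A_h(X'_0-x)\in S+A_hU .
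\]
By Fubini's theorem, for almost every $\omega$ the inequality in (\ref{bal}) holds for all $n$ and $\mu^n$-almost all $(h_1,\dots,h_n)$. It is a closed condition, so it holds on all of $\Gamma$.

\emph{Step 3: iv implies ii.} Let $\omega^\circ$ be an independent copy of $\omega$, and now let $U,S$ denote its spaces at time $0$. Let $\Omega^\circ$ be the event that $\omega^\circ$ has a balanced point. On $\Omega^\circ$, let $x$ be the balanced point of least norm. The event and the point are measurable, because a countable dense subset of $\Gamma$ suffices in (\ref{bal}).

For integers $a\le b$, form the sequence
\[
\omega^{a,b}=(\dots,g^\circ_{-1},g^\circ_0,\ g_{a+1},\dots,g_b,\ g^\circ_1,g^\circ_2,\dots),
\]
in which $g^\circ_0$ has position $a$. It has the law of $\omega$. By Lemma \ref{L1} and (O1), almost surely
\begin{equation}\label{hybrid}
E^u_t(\omega^{a,b})=\Pi_{t,a}U,\qquad
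E^s_t(\omega^{a,b})=\{v:\Pi_{b,t}v\in S\}\qquad(a\le t\le b).
\end{equation}
Taking $t=b$ shows that $\dim(\Pi_{b,a}U+S)=r$. Apply (\ref{bal}) to $h=g_b\circ\dots\circ g_{a+1}$. On $\Omega^\circ$ we obtain a unique solution $X^{a,b}$ of (\ref{sre}) on $[a,b]$ with
\[
X^{a,b}_a\in x+U,\qquad X^{a,b}_b\in x+S .
\]

We first bound its endpoints. With the projections of $\omega^{a,b}$, the boundary conditions read
\[
(I-Q^u_a)X^{a,b}_a=(I-Q^u_a)x,\qquad (I-Q^s_b)X^{a,b}_b=(I-Q^s_b)x .
\]
In particular $Q^s_aX^{a,b}_a=Q^s_ax$ and $Q^u_bX^{a,b}_b=Q^u_bx$. The remaining components $Q^u_aX^{a,b}_a$ and $Q^s_bX^{a,b}_b$ are then given by (\ref{vc}). By (O4),
\[
|X^{a,b}_t|\le(1+2C_t)|x|+C_tM_t\qquad\text{for }t\in\{a,b\},
\]
where $C_t$ and $M_t$ are computed from $\omega^{a,b}$. Their laws do not depend on $a,b,t$. So on $\Omega^\circ$ the endpoints are bounded in probability, uniformly in $a$ and $b$.

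Now let $0\le t\le n$. The solutions $X^{0,n}$ and $X^{0,t}$ both start in $x+U$, while $X^{0,n}$ and $X^{t,n}$ both end in $x+S$. By (\ref{hybrid}),
\[
X^{0,n}_t-X^{0,t}_t\in E^u_t(\omega^{0,n}),\qquad X^{0,n}_t-X^{t,n}_t\in E^s_t(\omega^{0,n}).
\]
Therefore, with the projections of $\omega^{0,n}$,
\[
X^{0,n}_t=(I-Q^u_t)X^{0,t}_t+Q^u_tX^{t,n}_t .
\]
The right side involves only endpoints and a projection whose law is fixed. Hence there is $R$ such that $P(\Omega^\circ\cap\{|X^{0,n}_t|\le R\})\ge P(\Omega^\circ)/2$ for all $0\le t\le n$. Outside $\Omega^\circ$, let $X^{0,n}$ be the solution started at $0$. Lemma \ref{L4} now gives ii.
\end{proof}

\begin{Rem}
If $\gamma_1\le0$, then $U=\{0\}$ and (\ref{bal}) says that $\Gamma x\subset x+S$. If $\Gamma$ has no proper invariant affine subspace, this forces $S=\R^d$. So in the theorem of Bougerol and Picard the case $\gamma_1=0$ is excluded even for anticipating solutions.
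\end{Rem}

\subsection{Invertible matrices}

In this subsection the input is Markov modulated and $A_0$ is almost surely invertible.

\begin{Theo}\label{T3}
If $E\log^+\|A_0^{\pm1}\|<\infty$ and a stationary solution exists, then $E\log^+|B_0|<\infty$.
\end{Theo}

\begin{proof}
First let $K=1$. Take a functional solution and put
\[
y_n=g_n\circ\dots\circ g_1(0)=X_n-\Pi_{n,0}X_0 .
\]
Fix $c>E\log^+\|A_0\|+E\log^+\|A_0^{-1}\|$. By the ergodic theorem, $e^{-cn}y_n\to0$ in density almost surely. It also tends to zero in probability, as does $e^{-cn}\|\Pi_{n,0}^{-1}\|$. Hence
\[
q_n=\min_{1\le j\le n}P\big(|y_j|\le e^{cn},\ \|\Pi_{j,0}^{-1}\|\le e^{cn}\big)\to1 .
\]
Suppose that $E\log^+|B_0|=\infty$. Then $\limsup n^{-1}\log|B_n|=\infty$. Since $B_n=y_n-A_ny_{n-1}$ and $\log^+\|A_n\|=o(n)$, the same holds for $y_n$. So the stopping times
\[
T_m=\min\{n\ge m:|y_n|>2e^{3cn}\}
\]
are finite. Given the input up to time $T_m=n$, and for each $1\le j\le n$, we have
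\[
|y_{n+j}|\ge2e^{2cn}-e^{cn}\ge e^{c(n+j)}
\]
with probability at least $q_n$. Thus the proportion of times $t\le2T_m$ with $|y_t|\ge e^{ct}$ has expectation at least $\frac12\inf_{n\ge m}q_n$. But this proportion tends to zero almost surely as $m\to\infty$, which is a contradiction.

For general $K$, apply this to the i.i.d.\ sequence of Step 1 in the proof of Theorem \ref{T2}. Its matrices and their inverses have logarithmic moments by Kac's formula, so its translation part has one as well. Condition on a return path that visits a given state $z$. By Fubini's theorem we may fix all the maps on this path except one map $(A,B)$ of law $\mu_z$. This gives $E\log^+|f(Ay+B)|<\infty$ for a fixed point $y$ and a fixed invertible affine map $f$. Hence $E\log^+|B|<\infty$ under each $\mu_z$.
\end{proof}

The invertible elements of $\Gamma$ form a dense subsemigroup of $\Gamma$. Let $G$ be its Zariski closure in the group of invertible affine maps of $\R^d$. As the Zariski closure of a semigroup in an algebraic group, $G$ is a group \cite{BQ}.

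\begin{Theo}\label{T4}
Let $A_0$ be invertible, under the assumptions of Theorem \ref{T2}. If a stationary solution exists, then $\Gamma$ leaves invariant a nonempty real algebraic set of dimension at most $r$. Under either of the following conditions, a stationary solution exists if and only if no exponent is zero.
\begin{enumerate}
\item[i.] $\Gamma$ has no nonempty proper invariant algebraic subset of $\R^d$.
\item[ii.] $\Gamma$ has no proper invariant affine subspace, and its linear parts are completely reducible.
\end{enumerate}
\end{Theo}

\begin{proof}
Fix a realization with a balanced point $x$. Since (\ref{bal}) is polynomial in $h$, it holds for all $h\in G$. Near the identity it says that $h(x)-x\in A_hU+S$. Differentiating at the identity shows that the tangent space at $x$ of the orbit $Gx$ lies in $U+S$. The orbit is thus a semialgebraic set of dimension at most $r$. Its Zariski closure is invariant and has the same dimension. Under i this forces $r=d$. Conversely, if $r=d$ then every point is balanced.

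It remains to show that ii implies i. By complete reducibility, the unipotent radical of $G$ has trivial linear part. So it is the group of translations by a subspace $W$. The matrices $\hat g$ act on $\R^{d+1}/W$ through a reductive group, hence completely reducibly. The hyperplane $\R^d/W$ therefore has an invariant complement, spanned by some $(y,1)$. Then $y+W$ is an invariant affine subspace, so $W=\R^d$. Thus $G$ is transitive, and i holds.
\end{proof}

Finally we describe all jointly stationary solutions. Let $K=1$ and $E\log^+\|\hat g_0^{\pm1}\|<\infty$. The two-sided Oseledets theorem gives a unique splitting $\mathcal E(\omega)=(E_\lambda(\omega))_\lambda$ of $\R^{d+1}$ such that the nonzero vectors of $E_\lambda$ have exponent $\lambda$ as $t\to\pm\infty$. It satisfies $\hat g_1\mathcal E(\omega)=\mathcal E(\theta\omega)$, so the $G$-orbit of $\mathcal E(\omega)$ is shift invariant. Orbits of real algebraic actions are locally closed, which makes the orbit space countably separated \cite[Sections 2.1 and 3.1]{Zim}. By ergodicity the orbit is almost surely constant. Fix a splitting $\mathcal E^*$ in it and a measurable $\varphi(\omega)\in G$ with $\mathcal E(\omega)=\varphi(\omega)\mathcal E^*$. Put
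\[
H=\{g\in G:\ \hat gE^*_\lambda=E^*_\lambda\text{ for all }\lambda\}.
\]
This is a nonrandom algebraic group, determined up to conjugation in $G$.

\begin{Theo}\label{T5}
Let $(A_t,B_t)$ be i.i.d., with $A_0$ invertible, $E\log^+\|A_0^{\pm1}\|<\infty$ and $E\log^+|B_0|<\infty$. A solution on $\Z$ is jointly stationary if and only if the conditional law of $X_0$ given $\omega$ is $\varphi(\omega)_*\nu$ for a nonrandom $H$-invariant probability measure $\nu$ on $\R^d$.

In particular, such a solution exists if and only if $H$ has a fixed point. There is exactly one if and only if exactly one point has a bounded $H$-orbit.
\end{Theo}

\begin{proof}
Since the maps are invertible, a solution on $\Z$ is determined by $X_0$ and $\omega$. It is jointly stationary exactly when its conditional laws satisfy $(g_1)_*\nu_\omega=\nu_{\theta\omega}$. Now
\begin{equation}\label{inH}
\varphi(\theta\omega)^{-1}g_1\varphi(\omega)\in H ,
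\end{equation}
so $\nu_\omega=\varphi(\omega)_*\nu$ has this property whenever $\nu$ is $H$-invariant.

Conversely, take a jointly stationary solution. We claim that $\nu_\omega$ is almost surely invariant under $H(\omega)=\varphi(\omega)H\varphi(\omega)^{-1}$. Dilate $D(\nu_\omega)$ about its centroid by an integer factor $m$, and let $\nu^m_\omega$ be the restriction of $\nu_\omega$ to the dilated set. These measures have compact support and increase to $\nu_\omega$. By Lemma \ref{L3} they satisfy $(g_1)_*\nu^m_\omega=\nu^m_{\theta\omega}$. For each $k\ge1$, the moment tensor
\[
V(\omega)=\int(y,1)^{\otimes k}\,\nu^m_\omega(dy)
\]
therefore defines a functional solution of $V_t=\hat g_t^{\otimes k}V_{t-1}$.

The spaces $E^u_0,E^c_0,E^s_0$ of this equation are spanned by the products $E_{\lambda_1}(\omega)\otimes\dots\otimes E_{\lambda_k}(\omega)$ with $\sum\lambda_i$ positive, zero and negative, respectively. All three are preserved by $H(\omega)$. By (\ref{series}), $V(\omega)\in E^c_0$. By Step 2 in the proof of Theorem \ref{T2}, $V(\omega)$ satisfies (\ref{bal}) for the maps $\hat h^{\otimes k}$ with $h\in\Gamma$, and hence with $h\in G$. For $h\in H(\omega)$ this gives
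\[
\hat h^{\otimes k}V(\omega)-V(\omega)\in(E^u_0\oplus E^s_0)\cap E^c_0=\{0\}.
\]
So the compactly supported measures $h_*\nu^m_\omega$ and $\nu^m_\omega$ have the same moments, and they coincide. Letting $m\to\infty$ proves the claim.

The measure $\varphi(\omega)^{-1}_*\nu_\omega$ is thus $H$-invariant. By (\ref{inH}) it is a shift invariant function of $\omega$, and so it is almost surely constant.

For the last statements, let $\nu$ be an $H$-invariant probability measure. By (\ref{equiv}), $H$ preserves $D(\nu)$. It therefore fixes the centroid and has bounded orbits on $L(\nu)$. Conversely, the closed convex hull of a bounded orbit carries an invariant uniform measure, and its centroid is fixed. So an invariant probability measure exists exactly when there is a fixed point, and it is unique exactly when only one point has a bounded orbit. In that case it is a point mass, and $X_0$ is determined by $\omega$.
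\end{proof}

\section{Examples}\label{SecEx}

The first example compares the MAR and HM-MAR models. Let $\eps_t$ be standard normal and
\[
Y_t=a_{Z_t}Y_{t-1}-Y_{t-2}+\eps_t,\qquad a_1=1,\quad a_2=\tfrac12 .
\]
Each regime has both roots on the unit circle, so neither has a stationary solution alone. Let the $Z_t$ be independent with equal weights. The companion matrices have determinant one, so $\gamma_2=-\gamma_1$. They are the transfer matrices of a Schr\"odinger operator with a nonconstant i.i.d.\ potential, so $\gamma_1>0$ by Furstenberg's theorem \cite{BLa}. By Theorem \ref{T1} there is a unique stationary solution, and it is noncausal.

Now let $Z$ alternate between the two states, which gives the same weights. The product of the two matrices has determinant $1$ and trace $-3/2$. Both exponents are zero, and there is no stationary solution of any kind.

The second example shows why Theorem \ref{T2} cannot be stated in terms of exponents. Let $b_t,c_t$ be independent symmetric random signs, so that there are four regimes. For $\eta\in\R$ consider
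\begin{align*}
x_t&=2x_{t-1}+b_t,\\
y_t&=\tfrac12y_{t-1}+c_t,\\
w_t&=w_{t-1}+2c_tx_{t-1}+\tfrac12b_ty_{t-1}+b_tc_t+\eta .
\end{align*}
The matrices are triangular and do not depend on $\eta$. The exponents are $\log2$, $0$ and $-\log2$. The four images of any point are affinely independent, because $1,b,c,bc$ are linearly independent functions on $\{\pm1\}^2$. So no proper affine subspace is invariant, and the assumptions of \cite{BP} hold for every $\eta$. However,
\[
w_t-x_ty_t=w_{t-1}-x_{t-1}y_{t-1}+\eta .
\]
For $\eta\ne0$ there is no stationary solution. For $\eta=0$ there is one for every constant $\kappa$:
\[
x_t=-\sum_{j\ge1}2^{-j}b_{t+j},\qquad y_t=\sum_{j\ge0}2^{-j}c_{t-j},\qquad w_t=x_ty_t+\kappa .
\]
It lies on the invariant quadric $w=xy+\kappa$, of dimension $r=2$. In particular, algebraic sets cannot be replaced by affine subspaces in part i of Theorem \ref{T4}.

\section{Summary and discussions}\label{SecSum}

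For the HM-MAR$(K,p)$ equation with nonconstant noise having a logarithmic moment, a zero Lyapunov exponent is the only obstacle to stationarity. The stationary solution is unique and ergodic, and it is causal exactly when all exponents are negative. For general Markov modulated coefficients with logarithmic moments, stationarity is equivalent to the existence of a balanced point. A zero exponent can then coexist with stationarity, as when one coordinate is the product of a causal and a noncausal one.

These criteria use Lyapunov exponents and Oseledets subspaces, which rarely have closed forms. We have assumed $E\log^+\|A_0\|<\infty$ throughout, which the scalar result of \cite{BrL} does not require. We have not classified all solutions of the general equation for singular matrices. The moments of the noncausal solutions also remain open. By (\ref{series}) they depend on the angle between $E^u_t$ and $E^s_t$ as well as on the growth of the products.

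\begin{thebibliography}{99}

\bibitem{AR} S. H. Alizadeh and S. Rezakhah, Hidden Markov mixture autoregressive models: stability and moments, arXiv:1105.1212 (2011).

\bibitem{AB} G. Alsmeyer and F. Buckmann, Stability of perpetuities in Markovian environment, \emph{J. Difference Equ. Appl.} 23 (2017).

\bibitem{AC} L. Arnold and H. Crauel, Iterated function systems and multiplicative ergodic theory, in \emph{Diffusion Processes and Related Problems in Analysis II}, Birkh\"auser, 1992.

\bibitem{AV} A. Avila and M. Viana, Extremal Lyapunov exponents: an invariance principle and applications, \emph{Invent. Math.} 181 (2010).

\bibitem{BB} Y. Benoist and C. Bru\`ere, Recurrence on affine Grassmannians, \emph{Ergodic Theory Dynam. Systems} 39 (2019).

\bibitem{BQ} Y. Benoist and J.-F. Quint, \emph{Random Walks on Reductive Groups}, Springer, 2016.

\bibitem{BLa} P. Bougerol and J. Lacroix, \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}, Birkh\"auser, 1985.

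\bibitem{BP} P. Bougerol and N. Picard, Strict stationarity of generalized autoregressive processes, \emph{Ann. Probab.} 20 (1992).

\bibitem{BrL} D.-P. Brandes and A. Lindner, Non-causal strictly stationary solutions of random recurrence equations, \emph{Statist. Probab. Lett.} 94 (2014).

\bibitem{Brandt} A. Brandt, The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients, \emph{Adv. in Appl. Probab.} 18 (1986).

\bibitem{BL} P. J. Brockwell and A. Lindner, Strictly stationary solutions of autoregressive moving average equations, \emph{Biometrika} 97 (2010).

\bibitem{BLV} P. J. Brockwell, A. Lindner and B. Vollenbr\"oker, Strictly stationary solutions of multivariate ARMA equations with i.i.d.\ noise, \emph{Ann. Inst. Statist. Math.} 64 (2012).

\bibitem{DF} D. Dragi\v{c}evi\'c and G. Froyland, H\"older continuity of Oseledets splittings for semi-invertible operator cocycles, \emph{Ergodic Theory Dynam. Systems} 38 (2018).

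\bibitem{FZ} C. Francq and J.-M. Zako\"ian, Stationarity of multivariate Markov-switching ARMA models, \emph{J. Econometrics} 102 (2001).

\bibitem{FLQ} G. Froyland, S. Lloyd and A. Quas, Coherent structures and isolated spectrum for Perron--Frobenius cocycles, \emph{Ergodic Theory Dynam. Systems} 30 (2010).

\bibitem{GZ} C. Gouri\'eroux and J.-M. Zako\"ian, Local explosion modelling by non-causal process, \emph{J. R. Stat. Soc. Ser. B} 79 (2017).

\bibitem{Ham} J. D. Hamilton, A new approach to the economic analysis of nonstationary time series and the business cycle, \emph{Econometrica} 57 (1989).

\bibitem{Led} F. Ledrappier, Positivity of the exponent for stationary sequences of matrices, in \emph{Lyapunov Exponents}, Lecture Notes in Math. 1186, Springer, 1986.

\bibitem{RR} P. J. Rousseeuw and I. Ruts, The depth function of a population distribution, \emph{Metrika} 49 (1999).

\bibitem{Sch} K. Schmidt, \emph{Cocycles on Ergodic Transformation Groups}, Macmillan India, 1977.

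\bibitem{Tai} W. Tai, Spectral characterisation of covariance existence in Markov-switching affine recurrences, arXiv:2607.09994 (2026).

\bibitem{WL} C. S. Wong and W. K. Li, On a mixture autoregressive model, \emph{J. R. Stat. Soc. Ser. B} 62 (2000).

\bibitem{Zim} R. J. Zimmer, \emph{Ergodic Theory and Semisimple Groups}, Birkh\"auser, 1984.

\end{thebibliography}

\end{document}
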